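# From Replicable to Adaptive: Near-Optimal Regret for Linear MDPs with Adversarial Starting States

Claude

*Autonomous unpublished manuscript*

## Abstract

In the standard protocol for reinforcement learning with linear function approximation, an adversary chooses the starting state of each episode. With $d$ features and $K$ episodes, the best known regret is $\tilde O(d\sqrt K)$, up to factors of the horizon. This rate is often called optimal, but the matching lower bound needs exponentially many actions. For bandits with polynomially many actions and contexts fixed in advance, the rate is $\tilde O(\sqrt{dK})$. That improvement relies on independence between the locations of the data and the noise, which an adversary who watches the learner can destroy. Can reinforcement learning beat $d\sqrt K$ against such an adversary?

We show that it can, and we determine the right exponent. For low-horizon linear MDPs with between $d$ and $\mathrm{poly}(d)$ actions, and $K$ at least a fixed polynomial in $d$, the minimax regret under adaptive starting states is $\tilde\Theta(d^{3/4}\sqrt K)$. The exploration step of the upper bound adapts an idea that Hopkins, Liu, Ye and Yoshida developed for replicable reinforcement learning. We certify that under-explored states are ignorable, and then randomize a summary of what remains to be learned. The best regret comes from making this summary only partly replicable.

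## 1 Introduction

A deployed agent rarely chooses where its episodes begin. Users, opponents and other programs supply its starting states, and they react to what happened earlier. The standard formulation of linear MDPs [JYWJ20] therefore lets an adversary pick each starting state. Vakili's open problem on kernel-based reinforcement learning (RL) [Vak24], which includes linear models as a special case, also allows arbitrary starting states.

In this protocol the regret has been reduced from $\tilde O(d^{3/2}\sqrt K)$ [JYWJ20] to $\tilde O(d\sqrt K)$ [ZLKB20, HZZG23, AJZ23], suppressing the horizon. The corresponding lower bound [ZGS21] uses $2^{\Omega(d)}$ actions. With fewer actions one hopes for more. Tabular MDPs have regret $\tilde O(\sqrt{dK})$, as do linear bandits with polynomially many actions and oblivious contexts [Aue02, CLRS11].

Adaptivity is a particular obstacle in RL. The adversary can correlate the past noise both with the points at which a regression is evaluated and with the value function being regressed. The known analyses protect against every such correlation, and lose a factor $\sqrt d$ however few actions there are.

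> *What is the optimal dependence on the dimension when the starting states react to the learner?*

We answer this question for low-horizon MDPs with at least $d$, and at most polynomially many, actions. The exponent is $3/4$.

Our exploration step draws on the work of Hopkins, Liu, Ye and Yoshida [HLYY25] on replicability, which studies neither regret nor function approximation. They separate exploration from decision making by certifying that a set of states is *ignorable*. They also leave the learning process itself unstable, and stabilize only a randomized summary of it. We use the first step, and our analysis resembles the second. Stability helps here because an adversary gains little by steering data on which the summary barely depends.

### 1.1 Background

An MDP has a finite state set $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, and a horizon $H$. Playing $z=(s,a)$ at step $h$ produces a reward in $\{0,1\}$ with mean $r_h(z)$ and a next state with law $P_h(\cdot\mid z)$. Rewards in $[0,1]$ reduce to this case by randomized rounding. None of our bounds depends on $|\mathcal S|$.

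**Definition 1.1 (Linear MDP).** Fix a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$. An MDP is *linear* if
$$r_h(z)=\langle\phi(z),\theta_h\rangle,\qquad P_h(s'\mid z)=\langle\phi(z),\mu_h(s')\rangle ,$$
where $\|\theta_h\|\le\sqrt d$, and $\mu_hV:=\sum_{s'}\mu_h(s')V(s')$ has norm at most $\sqrt d$ for every $V:\mathcal S\to[-1,1]$.

**Definition 1.2 (Adaptive Environment).** An *environment* is a linear MDP together with a possibly randomized rule that chooses the starting state $s_1^k$ from the trajectories of episodes $1,\dots,k-1$. The learner knows neither the MDP nor the rule. Its regret is
$$\mathrm{Reg}_K=\mathbb E\sum_{k=1}^K\Big(V_1^*(s_1^k)-\sum_{h=1}^Hr_h^k\Big),$$
where $V^*$ is the optimal value function and $r^k_h$ is the reward received at step $h$ of episode $k$.

The rule is chosen together with the MDP, so the adversary effectively knows the MDP.

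### 1.2 Our Results

As in [HLYY25], we think of $H$ as small compared with the size of the problem.

**Theorem 1.3 (Regret under Adaptive Starting States).** For every feature map and every $K\ge3$, there is a learner that in every environment satisfies
$$\mathrm{Reg}_K=O\Big(H^{9/4}\,d^{3/4}(\log A)^{1/4}\sqrt{K\log K}\;+\;H^5d^{11}\log^{10}K\Big).$$

The best previous bound we know of is $\tilde O(dH^{3/2}\sqrt K+\mathrm{poly}(d,H))$ [HZZG23]. Our leading term is smaller when $d\gg H^3\log A$. The exponent $3/4$ cannot be lowered.

**Theorem 1.4 (Lower Bound).** Let $d$ and $A$ exceed an absolute constant, and let $H\ge2$ and $K\ge d^2$. There is a feature map for which every learner has, in some environment,
$$\mathrm{Reg}_K=\Omega\Big(H\min\{A,d\}^{1/4}\sqrt{dK/\log d}\Big).$$
This holds even with known deterministic rewards and $\|\mu_h(s')\|\le2$ for every $s'$.

**Corollary 1.5.** Suppose $d\le A\le d^{O(1)}$, $2\le H\le\mathrm{polylog}(d)$ and $K\ge d^{21}$. The minimax regret, in the worst case over feature maps, is $\tilde\Theta(d^{3/4}\sqrt K)$.

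The hard instances satisfy the assumption of [Vak24] for the linear kernel, whose information gain is $\gamma_K=O(d\log K)$. So if the starting states in that problem may be adaptive, no bound $\tilde O(\mathrm{poly}(H)\sqrt{\gamma_KK})$ holds uniformly over kernels, even with polynomially many actions.

**Remark 1.6.** The main contribution is Theorem 1.3. The instance in Theorem 1.4 is essentially a contextual bandit. We recall that the rate $\min\{A,d\}^{1/4}\sqrt{dK}$ for linear bandits with adaptive action sets appears in a 2026 preprint [Ban26], which we cite from memory. We do not claim the one-step rate as new, and we give a full proof so that nothing depends on that reference.

**Remark 1.7.** For any finitely supported prior over environments, our learner is posterior sampling with an exploration rule added. The prior-free learner comes from the minimax theorem and is not computationally efficient. We have not optimized the additive term or the powers of $H$.

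### 1.3 Our Techniques

**Partial Replicability ($H=1$):** Hopkins et al. average $J$ runs of an unstable algorithm and round the coordinates of the average independently. Divergence adds over coordinates, so in dimension $d$ the rounded output is within divergence about $d/J$ of a distribution that does not depend on the data. Taking $J\approx d$ gives replicability.

We use a sequential Gaussian calculation that resembles this one. The online errors of least squares have total squared size $\tilde O(d)$, even against an adaptive adversary. Our summary consists of these errors, each perturbed by independent noise of variance $J$. It is used only in the analysis. The whole interaction reveals just $\tilde O(d/J)$ nats about it.

The regret of posterior sampling then splits into two parts.

1. What the summary misses is governed by the added noise, which the adversary never sees. This part costs $\tilde O(\sqrt{JdK})$.
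2. What the summary contains must be learned, at an information ratio of $d$. This part costs $\tilde O(\sqrt{dK\cdot d/J})$.

Both $J=1$ and the fully replicable choice $J=d$ give $d\sqrt K$. The choice $J=\sqrt d$ gives $d^{3/4}\sqrt K$.

**Ignorable States (General $H$):** In an MDP each candidate value function has its own regression error, so there is no single $d$-dimensional error to summarize. We remove this difficulty with an idea of [HLYY25]. Optimistic values for the zero-reward MDP bound the total uncertainty that any policy can reach. Whenever this bound exceeds a threshold $\eta$, we switch to exploration. Taking $\eta=1/\mathrm{poly}(d,H,\log K)$ affects only $\mathrm{poly}(d,H,\log K)$ episodes in expectation.

At all other steps, plausible value functions nearly agree on the next state, outside a set of small probability. Their regression errors therefore nearly coincide. We deduce that each step of the MDP behaves like a linear bandit whose *total* squared misspecification is $O(1)$.

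### 1.4 Lower Bounds

The adversary splits the parameter into $\sqrt d$ blocks of $\sqrt d$ signs. In each phase it offers about $d$ random sign patterns, one of which is secretly aligned with its block. Using the block itself as this pattern would let the learner recognize it from old data. The adversary instead couples the learner's posterior on the block to the uniform distribution. The planted pattern is then exactly uniform given the past, while Marton's inequality keeps it close to the truth. Each phase uses up only one block, and the others are reused as decoys.

### 1.5 Further Related Work

**Independent Designs.** Sample splitting gives sharp confidence intervals in linear bandits [Aue02, CLRS11] and has been used in reward-free kernel RL [KVTB25]. Hu and Simchi-Levi [HS26] study minimax regret for Sobolev kernels. Lattimore [Lat23] showed that adaptive designs can force wider intervals. Our leading term does not come from a confidence interval.

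**Posterior Sampling.** We use posterior sampling for RL [ORV13], the information ratio of linear bandits [RV16], and minimax duality as in [BDKP15]. Dong and Van Roy [DV18] measure information about a compressed parameter, which in their analysis has entropy $\tilde O(d)$. Our summary leaks only $\tilde O(\sqrt d)$ nats. Lemma 3.5 is a selection-bias bound in the spirit of [RZ16].

**Exploration and Variance Reduction.** Switching to exploration at an unknown state goes back to [KS02]. Our implementation of zero-reward optimism follows [WDYS20]. The fact that nearby value functions have nearly the same noise also underlies [ZZJ20, HZZG23], where it leads to other improvements.

### 1.6 Open Questions

When $A\ll d$, our bounds differ by about $(d/A)^{1/4}$. Is $\tilde O(\mathrm{poly}(H)\sqrt{dK})$ possible with two actions and adaptive starting states? We also leave open an efficient prior-free algorithm, the optimal dependence on $H$, and the removal of the additive term.

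## 2 Preliminaries

Logarithms are natural, $\lesssim$ hides absolute constants, $\|x\|_M^2=x^\top Mx$, and
$$L:=d\log K .$$
We write $P_hV(z)=\sum_{s'}P_h(s'\mid z)V(s')$, and $\mathrm{clip}$ denotes projection onto $[0,1]$.

**Least Squares.** The following facts are standard. The two sums are bounded by the elliptical potential lemma [APS11].

**Fact 2.1.** Let $\|x_1\|,\dots,\|x_K\|\le1$ and $\lambda\in[1/K,1]$. Put $\Lambda_k=\lambda I+\sum_{i<k}x_ix_i^\top$ and $\ell_k=\|x_k\|^2_{\Lambda_{k+1}^{-1}}$. Then $\ell_k<1$ and, for all reals $\alpha_i$,
$$\sum_k\ell_k\lesssim L,\qquad \sum_k\min\{1,\|x_k\|^2_{\Lambda_k^{-1}}\}\lesssim L,\qquad \Big\|\sum_{i<k}\alpha_ix_i\Big\|^2_{\Lambda_k^{-1}}\le\sum_{i<k}\alpha_i^2 .$$

Suppose a learner records some of its step-$h$ transitions $(z_i,r_i,s_i')$, deciding whether to record each one before seeing its outcome. From the records made before episode $k$, define
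$$\Sigma_h^k=I+\sum_i\phi(z_i)\phi(z_i)^\top,\qquad \hat P_h^kV(z)=\phi(z)^\top(\Sigma_h^k)^{-1}\sum_i\phi(z_i)V(s_i').$$
Define $\hat r_h^k$ likewise from the rewards.

**Fact 2.2 (from [JYWJ20, Lemmas D.4 and D.6]).** Let $K\ge\max\{dH,3\}$, and let $\beta=Cd\sqrt{\log K}$ for a large enough constant $C$. With probability at least $1-K^{-5}$,
$$|\hat r_h^k(z)-r_h(z)|+|\hat P_h^kV(z)-P_hV(z)|\le\beta\|\phi(z)\|_{(\Sigma_h^k)^{-1}}$$
for all $k,h,z$ and all functions $V(s)=\mathrm{clip}\big(\max_a\{\langle\phi(s,a),w\rangle+\|\phi(s,a)\|_M\}\big)$ with $\|w\|\le2K$ and $0\preceq M\preceq4\beta^2I$.

**Information.** We use the chain rule for mutual information and the convexity of KL divergence. We also use Pinsker's inequality in the following form: the means of a $[-b,b]$-valued function under $P$ and $Q$ differ by at most $b\sqrt{2\,\mathrm{KL}(P\|Q)}$.

**Fact 2.3 (Marton [Mar86]).** Let $\nu$ be a distribution on $\{\pm1\}^J$, and let $\mathsf U$ be uniform. There is a coupling of $\nu$ and $\mathsf U$ whose expected Hamming distance is at most $\sqrt{J\,\mathrm{KL}(\nu\|\mathsf U)/2}$.

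**Lemma 2.4 (Reduction to Priors).** Suppose that for every finitely supported prior on environments, some learner has average regret at most $R$. Then some learner has regret at most $R$ in every environment.

*Proof.* There are finitely many deterministic learners for $K$ episodes. Randomized learners form a simplex, on which the regret in each environment is linear. By von Neumann's minimax theorem, any finitely many of the closed sets $\{\text{learners with regret}\le R\text{ in a given environment}\}$ intersect. By compactness, all of them intersect. ∎

## 3 Posterior Sampling in Nearly Linear Bandits

We first analyze an abstract one-step problem.

**Definition 3.1 (Sampling Process).** There is a hidden variable $W^\circ$ in a finite set $\mathcal W$, and an increasing sequence of finitely-valued histories $\mathcal H_1,\dots,\mathcal H_{K+1}$. Write $\mathbb E_k$ and $\Pr_k$ for conditioning on $\mathcal H_k$. In round $k$, a sample $W_k$ is drawn so that $W_k$ and $W^\circ$ are i.i.d. given $\mathcal H_k$. The history $\mathcal H_{k+1}$ determines $W_k$, vectors $x_k,\tilde x_k\in\mathbb R^d$, a feedback $\delta_k\in[-2,2]$, and a function $c_k:\mathcal W\to\mathbb R$. For a fixed $\lambda>0$, define
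$$\Lambda_k=\lambda I+\sum_{i<k}x_ix_i^\top,\qquad g_k(W)=\Lambda_k^{-1}\sum_{i<k}x_ic_i(W),\qquad \bar x_k=\mathbb E_k[\tilde x_k\mid W_k].$$

**Definition 3.2 (Nice Process).** A sampling process is *$(\Gamma,B,R)$-nice* if it has the following properties.

1. **Small widths.** $\mathbb E\sum_k\|\tilde x_k\|^2_{\Lambda_k^{-1}}\le\Gamma$.
2. **Small errors.** $\mathbb E\sum_kc_k(W^\circ)^2\le\Gamma$.
3. **Few choices.** $\mathcal H_k$ determines a measure $q_k$ of total mass at most $e^B$ such that $\Pr_k[\tilde x_k=x\mid W_k]\le q_k(x)$ for all $x$.
4. **Near linearity.** $\mathbb E\sum_k\rho_k^2\le R$, where
$$\rho_k=\mathbb E_k[\delta_k\mid W_k,W^\circ]-\langle\bar x_k,\;g_k(W^\circ)-g_k(W_k)\rangle .$$

**Proposition 3.3.** Every $(\Gamma,B,R)$-nice process with $B\ge1/2$ satisfies
$$-\mathbb E\sum_k\delta_k\lesssim(dB)^{1/4}\sqrt{\Gamma K}+\sqrt{dRK}.$$

Fix $J>0$. Let $\zeta_i,\zeta_i'$ be independent $N(0,J)$ variables, independent of the whole process. The *summary* at round $k$ is
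$$Y^k=(Y_i)_{i<k},\qquad Y_i=c_i(W^\circ)+\zeta_i .$$
Let $\hat Y^k=(c_i(W_k)+\zeta_i')_{i<k}$ be the corresponding summary of the sample. Given $\mathcal H_k$, the pairs $(W^\circ,Y^k)$ and $(W_k,\hat Y^k)$ are i.i.d. Put
$$\bar g_k=\mathbb E_k\,g_k(W^\circ),\qquad m_k(y)=\mathbb E_k[g_k(W^\circ)\mid Y^k=y]-\bar g_k .$$

**Lemma 3.4 (The Summary Leaks Little).** $\sum_kI(Y^k;\mathcal H_{k+1}\mid\mathcal H_k)\le\Gamma/(2J)$.

*Proof.* Let $\Phi_k=I(Y^k;W^\circ\mid\mathcal H_k)$. It is finite and nonnegative, and $\Phi_1=0$. Given $(\mathcal H_k,W^\circ)$, the summary $Y^k$ is independent of $\mathcal H_{k+1}$. The chain rule therefore gives
$$\Phi_k=I(Y^k;\mathcal H_{k+1}\mid\mathcal H_k)+I(Y^k;W^\circ\mid\mathcal H_{k+1}),$$
$$\Phi_{k+1}=I(Y^k;W^\circ\mid\mathcal H_{k+1})+I(Y_k;W^\circ\mid\mathcal H_{k+1},Y^k).$$
The last term is at most $\mathbb E\,\mathrm{KL}\big(N(c_k(W^\circ),J)\,\|\,N(0,J)\big)=\mathbb E\,c_k(W^\circ)^2/(2J)$. Subtract the two identities and sum over $k$. ∎

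**Lemma 3.5 (What the Summary Misses).**
$$\sum_k\mathbb E\big\langle\bar x_k,\;g_k(W_k)-\bar g_k-m_k(\hat Y^k)\big\rangle\lesssim\sqrt{JB\Gamma K}.$$

*Proof.* Condition on $\mathcal H_k$. Let $Z=\Lambda_k^{-1}\sum_{i<k}x_i\zeta_i'$. This is a centered Gaussian vector with covariance at most $J\Lambda_k^{-1}$. The sum $g_k(W_k)+Z$ is a function of $\hat Y^k$, so
$$g_k(W_k)-\bar g_k-m_k(\hat Y^k)=\bar Z-Z,\qquad\text{where }\bar Z=\mathbb E_k[Z\mid\hat Y^k].$$
Since $\zeta'$ is independent of the process, $\mathbb E_k\langle\bar x_k,Z\rangle=0$ and $\mathbb E_k\langle\bar x_k,\bar Z\rangle=\mathbb E_k\langle\tilde x_k,\bar Z\rangle$.

For $x\neq0$ put $X_x=\langle x,\bar Z\rangle/(\sqrt J\,\|x\|_{\Lambda_k^{-1}})$, and put $X_0=0$. Conditional Jensen gives $\mathbb E_k\exp(X_x^2/4)\le\sqrt2$ for each fixed $x$. The law of $\tilde x_k$ given $(W_k,\zeta')$ is dominated by $q_k$, so
$$\mathbb E_k\exp(X_{\tilde x_k}^2/4)\le\sum_xq_k(x)\,\mathbb E_k\exp(X_x^2/4)\le\sqrt2\,e^B .$$
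Thus $\mathbb E_kX_{\tilde x_k}^2\lesssim B$. By Cauchy–Schwarz,
$$\mathbb E_k\langle\tilde x_k,\bar Z\rangle\lesssim\big(JB\,\mathbb E_k\|\tilde x_k\|^2_{\Lambda_k^{-1}}\big)^{1/2}.$$
Take expectations and sum over $k$, using Cauchy–Schwarz and property 1. ∎

**Lemma 3.6 (What the Summary Contains).**
$$\sum_k\mathbb E\langle\bar x_k,m_k(\hat Y^k)\rangle\lesssim\sqrt{dK(\Gamma/J+R)}.$$

*Proof.* Let $M=\mathbb E_k\,\bar x_k\bar x_k^\top$, with pseudoinverse $M^+$. Then $\bar x_k$ lies in the range of $M$ and $\mathbb E_k\|\bar x_k\|^2_{M^+}\le d$. Given $\mathcal H_k$, the summary $Y^k$ has the law of $\hat Y^k$ and is independent of $\bar x_k$. Hence
$$\mathbb E_k\langle\bar x_k,m_k(\hat Y^k)\rangle\le\sqrt{d\,\mathbb E_k\|m_k(\hat Y^k)\|_M^2}=\sqrt{d\,\mathbb E_k\langle\bar x_k,m_k(Y^k)\rangle^2}.\tag{1}$$

Given $(\mathcal H_k,W_k,W^\circ)$, the feedback is independent of $Y^k$. The definition of $\rho_k$ then yields
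$$\mathbb E_k[\delta_k\mid W_k,Y^k]-\mathbb E_k[\delta_k\mid W_k]=\langle\bar x_k,m_k(Y^k)\rangle+\mathbb E_k[\rho_k\mid W_k,Y^k]-\mathbb E_k[\rho_k\mid W_k].$$
By Pinsker's inequality, the left side has second moment at most
$$8\,I(Y^k;\delta_k\mid\mathcal H_k,W_k)\le8\,I(Y^k;\mathcal H_{k+1}\mid\mathcal H_k).$$
The difference of the two terms involving $\rho_k$ has second moment at most $\mathbb E\rho_k^2$. Lemma 3.4 now gives $\sum_k\mathbb E\langle\bar x_k,m_k(Y^k)\rangle^2\lesssim\Gamma/J+R$. Sum (1) over $k$ and apply Cauchy–Schwarz. ∎

*Proof of Proposition 3.3.* Since $W^\circ$ and $W_k$ are independent given $\mathcal H_k$,
$$-\mathbb E\delta_k=\mathbb E\langle\bar x_k,g_k(W_k)-\bar g_k\rangle-\mathbb E\rho_k .$$
By Lemmas 3.5 and 3.6, the sum over $k$ is at most a constant times
$$\sqrt{JB\Gamma K}+\sqrt{dK(\Gamma/J+R)}+\sqrt{RK}.$$
Take $J=\sqrt{d/B}$. ∎

## 4 Reinforcement Learning from Nearly Linear Bandits

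In Sections 4–6 we divide all value functions by $H$, so that $Q^*$ and $V^*$ lie in $[0,1]$. Set
$$\eta=\frac1{HL^4},\qquad\varepsilon=\frac1K .$$
We may assume $K\ge HL^4$, since otherwise Theorem 1.3 follows from $\mathrm{Reg}_K\le HK$. In particular, $\varepsilon\le\eta$.

We use the following exploration guarantee, which is proved in Section 5.

**Lemma 4.1 (Certifying Ignorability).** There is a deterministic procedure Explore that, before each episode $k$, computes functions $\hat Q_h^k,U_h^k:\mathcal S\times\mathcal A\to[0,1]$. Write $U_h^k(s)=\max_aU_h^k(s,a)$ and $U_{H+1}^k=0$. The procedure takes control at the first step with $U_h^k(s_h^k)>\eta$ and keeps control until the episode ends. In every environment, however the other actions are chosen, the following hold.

1. With probability at least $1-K^{-5}$, for all $k,h,z$,
$$|\hat Q_h^k(z)-Q_h^*(z)|\le U_h^k(z)\qquad\text{and}\qquad P_hU_{h+1}^k(z)\le U_h^k(z).\tag{2}$$
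2. The expected number of episodes in which it takes control is $O(d^3H^2\eta^{-2}\log^2K)$.

The second inequality in (2) is our form of ignorability. From a state with $U_h^k(s)\le\eta$, every policy has expected uncertainty at most $\eta$ at each later step.

### 4.1 The Algorithm

In a linear MDP, $Q_h^*=\langle\phi,w_h^*\rangle$, where $w_h^*=\theta_h/H+\mu_hV_{h+1}^*$ has norm at most $2\sqrt d$. Round each $w_h^*$ to a fixed minimum-size $\varepsilon$-net of the ball of that radius. Call the resulting tuple $W=(w_1,\dots,w_H)$ the *code* of the MDP. The set $\mathcal W$ of codes of linear MDPs satisfies $\log|\mathcal W|\lesssim HL$.

For $W\in\mathcal W$, put $V_h^W(s)=\max_a\langle\phi(s,a),w_h\rangle$ and $V^W_{H+1}=0$. The function $V_h^W$ is within $\varepsilon$ of the optimal value function of any MDP with code $W$.

Fix a finitely supported prior on environments, and let $W^\circ$ be the code of the true MDP.

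> **Algorithm 1.** In episode $k$:
>
> 1. Observe $s_1^k$. Let $\mathcal H_k$ be everything observed or sampled so far.
> 2. Using fresh randomness, draw $W_k=(w_{k,1},\dots,w_{k,H})$ from the law of $W^\circ$ given $\mathcal H_k$.
> 3. Until Explore takes control, play $\arg\max_a\langle\phi(s_h^k,a),w_{k,h}\rangle$, breaking ties by a fixed rule.

The posterior in step 2 includes whatever the starting states reveal about the MDP. Steps played before Explore takes control are called *decision steps*.

For the rest of this section, fix $h$. Let $z_k=(s_h^k,a_h^k)$ and $s_k'=s_{h+1}^k$. Put $x_k=\phi(z_k)$ if step $h$ of episode $k$ is a decision step, and $x_k=0$ otherwise. Define $\Lambda_k$ and $\ell_k$ as in Fact 2.1 with $\lambda=\eta$. For $W\in\mathcal W$, set
$$y_k(W)=\frac{r_h^k}H+V_{h+1}^W(s_k'),\qquad \hat w_k(W)=\Lambda_k^{-1}\sum_{i<k}x_iy_i(W),\qquad c_k(W)=\langle x_k,\,w_h-\hat w_{k+1}(W)\rangle .$$
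Let $\chi_k$ indicate that the step is a decision step and that $\|x_k\|_{\Lambda_k^{-1}}\le1$. Put
$$\tilde x_k=\chi_kx_k,\qquad\delta_k=\chi_k\big(y_k(W_k)-\langle x_k,w_{k,h}\rangle\big).$$
Both $y_k(W)$ and $\langle\phi,w_h\rangle$ lie in $[-\varepsilon,1+\varepsilon]$, so $|\delta_k|\le2$. These definitions give a sampling process.

**Theorem 4.2 (Each Step Is a Nearly Linear Bandit).** This process is $(O(L),\,H\log A,\,O(1))$-nice.

### 4.2 Analysis

Let $u(W)=\theta_h/H+\mu_hV_{h+1}^W$, computed in the true MDP. Then $\|u(W)\|\le3\sqrt d$. Given the environment and the past up to $z_k$, the mean of $y_k(W)$ is $\langle\phi(z_k),u(W)\rangle$. Write $u^\circ=u(W^\circ)$. The Bellman equation gives
$$|\langle\phi(z),u^\circ-w_h^\circ\rangle|\le2\varepsilon\qquad\text{for all }z.\tag{3}$$

**Lemma 4.3.** Properties 1–3 of Definition 3.2 hold with $\Gamma=O(L)$ and $B=H\log A$.

*Proof.* Property 1 follows from Fact 2.1.

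For property 2, condition on the environment. Define
$$\xi_k=y_k(W^\circ)-\langle\phi(z_k),u^\circ\rangle,\qquad S_k=\Lambda_k(\hat w_k(W^\circ)-u^\circ),\qquad p_k=x_k^\top\Lambda_{k+1}^{-1}S_k .$$
Then $S_1=-\eta u^\circ$ and $S_{k+1}=S_k+x_k\xi_k$. The Sherman–Morrison formula gives $\Lambda_k^{-1}\succeq\Lambda_{k+1}^{-1}+\Lambda_{k+1}^{-1}x_kx_k^\top\Lambda_{k+1}^{-1}$. As in the usual analysis of online regression [AW01], it follows that
$$\|S_{k+1}\|^2_{\Lambda_{k+1}^{-1}}\le\|S_k\|^2_{\Lambda_k^{-1}}-p_k^2+2p_k\xi_k+\ell_k\xi_k^2 .$$
The term $p_k\xi_k$ has mean zero, and $|\xi_k|\le2$. Hence $\mathbb E\sum_kp_k^2\le9\eta d+4\,\mathbb E\sum_k\ell_k\lesssim L$. Property 2 now follows from (3) and the identity
$$c_k(W^\circ)=\langle x_k,w_h^\circ-u^\circ\rangle-p_k-\ell_k\xi_k .$$

For property 3, consider trajectories $\tau$ starting at $s_1^k$. Let $q(\tau)$ be the posterior mean, given $\mathcal H_k$, of the product of the $H$ outcome probabilities along $\tau$. Then $q/A^H$ is the trajectory law under uniformly random actions, so $q$ has mass $A^H$. Given $\mathcal H_k$, the sample $W_k$ is independent of the environment, and so $\Pr_k[\tau\mid W_k]\le q(\tau)$. Finally, $\tilde x_k$ is a function of $(\mathcal H_k,\tau)$. Let $q_k$ be the image of $q$ under this function. ∎

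It remains to prove near linearity. Call $W$ *plausible at $k$* if
$$|\langle\phi(z),w_{h'}\rangle-\hat Q_{h'}^i(z)|\le U_{h'}^i(z)+\varepsilon\qquad\text{for all }i\le k,\ h'\text{ and }z .$$
The set of such codes is determined by $\mathcal H_k$ and shrinks as $k$ grows. When (2) holds, it always contains $W^\circ$. The next lemma shows that all plausible codes have almost the same regression error.

**Lemma 4.4 (Common Noise).** There is a nondecreasing sequence $\Xi_k\ge\eta d$, with $\Xi_k$ determined by $\mathcal H_k$ and $\mathbb E\,\Xi_K\lesssim\eta HL^2$, such that the following holds with probability at least $1-2K^{-5}$. For every $k$ and all $W,W'$ plausible at $k$,
$$\big\|\big(\hat w_k(W)-u(W)\big)-\big(\hat w_k(W')-u(W')\big)\big\|^2_{\Lambda_k}\le\Xi_k .$$

*Proof.* Condition on the environment and fix $W,W'$. Let $e=V_{h+1}^W-V_{h+1}^{W'}$. Set $\xi_i=e(s_i')-P_he(z_i)$ if step $h$ of episode $i$ is a decision step, both codes are plausible at $i$, and $P_hU^i_{h+1}(z_i)\le\eta$. Otherwise set $\xi_i=0$. These conditions are determined before $s_i'$ is drawn, so the $\xi_i$ are martingale differences.

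Under these conditions $|e|\le2U_{h+1}^i+2\varepsilon$. Thus $e^2\le8(U_{h+1}^i+\eta)$ and $P_h(e^2)(z_i)\le16\eta$. In all cases, therefore,
$$\xi_i^2+\mathbb E[\xi_i^2\mid\text{past}]\le\kappa_i:=64\big(U_{h+1}^i(s_i')+\eta\big).$$

We now use a self-normalized bound, following [BT08, APS11]. For every real $t$ we have $e^{t-t^2/2}\le1+t+t^2/2$. Hence any centered $X$ satisfies $\mathbb E\exp(X-X^2/2-\mathbb E X^2/2)\le1$. With $S_k=\sum_{i<k}x_i\xi_i$, it follows that
$$\exp\Big(\langle\alpha,S_k\rangle-\tfrac12\sum_{i<k}\kappa_i\langle\alpha,x_i\rangle^2\Big)$$
is a supermartingale for every $\alpha\in\mathbb R^d$.

Integrate over $\alpha\sim N(0,\eta^{-2}I)$, and put $\Omega_k=\eta^2I+\sum_{i<k}\kappa_ix_ix_i^\top$. We obtain the supermartingale
$$\exp\big(\tfrac12\|S_k\|^2_{\Omega_k^{-1}}\big)\det(\Omega_k/\eta^2)^{-1/2},$$
which starts at $1$. Apply Ville's inequality and a union bound over $\mathcal W^2$. With probability at least $1-K^{-5}$, we have $\|S_k\|^2_{\Omega_k^{-1}}\lesssim HL$ for all $k,W,W'$. On this event,
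$$\|S_k\|^2_{\Lambda_k^{-1}}\le\operatorname{tr}(\Lambda_k^{-1}\Omega_k)\,\|S_k\|^2_{\Omega_k^{-1}}\lesssim HL\Big(\eta d+\sum_{i<k}\kappa_i\ell_i\Big).$$

Suppose also that (2) holds and that both codes are plausible at $k$. Then every earlier decision step meets the conditions defining $\xi_i$. The vector in the statement therefore equals $\Lambda_k^{-1}(S_k-\eta\,\mu_he)$, and $\|\eta\,\mu_he\|^2_{\Lambda_k^{-1}}\le4\eta d$. So for a large enough constant $C$ we may take
$$\Xi_k=CHL\Big(\eta d+\sum_{i<k}\kappa_i\ell_i\Big).$$

Finally, $\ell_i$ is determined before $s_i'$ is drawn and vanishes outside decision steps. By (2) and Fact 2.1,
$$\mathbb E\sum_i\ell_iU_{h+1}^i(s_i')=\mathbb E\sum_i\ell_iP_hU_{h+1}^i(z_i)\lesssim(\eta+K^{-5})L\lesssim\eta L .$$
This gives $\mathbb E\,\Xi_K\lesssim\eta HL^2$. ∎

**Lemma 4.5 (Near Linearity).** $\mathbb E\sum_k\rho_k^2\lesssim1$.

*Proof.* Let $\mathcal E$ be the event that (2) holds, the conclusion of Lemma 4.4 holds, and each $W_k$ is plausible at $k$. The pairs $(\mathcal H_k,W_k)$ and $(\mathcal H_k,W^\circ)$ have the same law, so $\Pr[\mathcal E^c]\lesssim K^{-4}$.

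Fix $k$ and write
$$G=g_k(W^\circ)-g_k(W_k),\qquad v=\big(u(W_k)-w_{k,h}\big)-\big(u^\circ-w_h^\circ\big).$$
Note that $\|v\|\le10\sqrt d$. By (3), the mean of $\delta_k$ given the environment and the past up to $z_k$ is within $2\varepsilon$ of $\langle\tilde x_k,v\rangle$.

*Step 1: $G$ approximates $v$.* Let $D_j=(\hat w_j(W_k)-u(W_k))-(\hat w_j(W^\circ)-u^\circ)$. The definitions give $c_i(W^\circ)-c_i(W_k)=\langle x_i,v+D_{i+1}\rangle$. Therefore
$$G-v=-\eta\Lambda_k^{-1}v+\Lambda_k^{-1}\sum_{i<k}x_i\langle x_i,D_{i+1}\rangle .$$
On $\mathcal E$, we have $\langle x_i,D_{i+1}\rangle^2\le\ell_i\Xi_k$ for $i<k$. By Fact 2.1,
$$\|G-v\|^2_{\Lambda_k}\lesssim\eta d+L\,\Xi_k\lesssim L\,\Xi_k .\tag{4}$$

*Step 2: $v$ is small at decision steps.* Every nonzero value that $\tilde x_k$ can take given $\mathcal H_k$ has the form $x=\phi(z)$ with $U_h^k(z)\le\eta$. On $\mathcal E$, plausibility and (2) give
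$$|\langle x,v\rangle|\le\big|P_h(V_{h+1}^{W_k}-V_{h+1}^{W^\circ})(z)\big|+|\langle x,w_h^\circ-w_{k,h}\rangle|\le8\eta .$$
Let $f(x)$ be the projection of $\langle x,G\rangle$ onto $[-8\eta,8\eta]$. The function $f$ is determined by $(\mathcal H_k,W_k,W^\circ)$. On $\mathcal E$, the value $f(x)$ lies between $\langle x,v\rangle$ and $\langle x,G\rangle$. So by (4), every possible value $x$ of $\tilde x_k$ satisfies
$$\big(\langle x,v\rangle-f(x)\big)^2+\big(f(x)-\langle x,G\rangle\big)^2\lesssim L\,\Xi_k\|x\|^2_{\Lambda_k^{-1}} .\tag{5}$$
Outside $\mathcal E$, the left side of (5) is $O(K^2)$. Indeed, Fact 2.1 gives $|c_i(W)|\le2+2\sqrt K$ and hence $\|G\|_{\Lambda_k}\lesssim K$, while $\|x\|_{\Lambda_k^{-1}}\le1$.

*Step 3: removing the dependence of $\tilde x_k$ on $W^\circ$.* Draw $\tilde x'$ from the law of $\tilde x_k$ given $(\mathcal H_k,W_k)$, conditionally independently of everything else. Let $\mathbb E'$ denote expectation given $(\mathcal H_k,W_k,W^\circ)$. Since $\mathbb E'\tilde x'=\bar x_k$,
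$$\rho_k=\mathbb E'[\delta_k-f(\tilde x_k)]+\mathbb E'[f(\tilde x_k)-f(\tilde x')]+\mathbb E'[f(\tilde x')-\langle\tilde x',G\rangle].$$

In the first term, replace $\delta_k$ by $\langle\tilde x_k,v\rangle$ at a cost of $2\varepsilon$. By Jensen's inequality and (5), the first and third terms have second moments at most a constant times
$$\varepsilon^2+L\,\mathbb E\big[\Xi_k\|\tilde x_k\|^2_{\Lambda_k^{-1}}\big]+K^2\Pr[\mathcal E^c].$$
For the third term we used that $(\mathcal H_k,\tilde x')$ and $(\mathcal H_k,\tilde x_k)$ have the same law. By Fact 2.1, these bounds sum over $k$ to
$$O(1+L^2\,\mathbb E\,\Xi_K)=O(1+\eta HL^4)=O(1).$$

By Pinsker's inequality, the middle term has second moment at most $128\eta^2I(W^\circ;\tilde x_k\mid\mathcal H_k,W_k)$. By the chain rule, these mutual informations sum to at most $\log|\mathcal W|\lesssim HL$. The middle terms thus contribute $O(\eta^2HL)=O(1)$. ∎

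Lemmas 4.3 and 4.5 prove Theorem 4.2.

## 5 Strategic Exploration

*Proof of Lemma 4.1.* Explore records exactly the steps it controls. In the notation of Fact 2.2, let $b_h^k(z)=\beta\|\phi(z)\|_{(\Sigma_h^k)^{-1}}$. Starting from $U_{H+1}^k=\hat V_{H+1}^k=0$, it computes
$$U_h^k(z)=\mathrm{clip}\big(\hat P_h^kU_{h+1}^k(z)+2b_h^k(z)\big),$$
$$\hat Q_h^k(z)=\mathrm{clip}\big(\hat r_h^k(z)/H+\hat P_h^k\hat V_{h+1}^k(z)\big),\qquad\hat V_h^k(s)=\max_a\hat Q_h^k(s,a).$$
Thus $U^k$ is the optimistic value function of the zero-reward MDP. While in control, the procedure acts greedily with respect to $U^k$.

*Certificates.* The state functions $U_{h+1}^k$ and $\hat V_{h+1}^k$ have the form required by Fact 2.2. On the event of that fact,
$$\min\{1,\;P_hU_{h+1}^k+b_h^k\}\le U_h^k\le P_hU_{h+1}^k+\min\{1,3b_h^k\}.\tag{6}$$
The left inequality gives $P_hU_{h+1}^k\le U_h^k$. We also have
$$|\hat Q_h^k-Q_h^*|\le\min\{1,\;b_h^k+P_h|\hat V_{h+1}^k-V_{h+1}^*|\}.$$
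Backward induction using (6) gives $|\hat Q_h^k-Q_h^*|\le U_h^k$. This proves (2).

*Number of episodes.* Suppose the procedure takes control at step $h_0$ of an episode for which (6) holds. Unrolling the right inequality of (6) along the greedy policy gives
$$\eta<U_{h_0}^k(s_{h_0}^k)\le\mathbb E\Big[\sum_{h\ge h_0}\min\{1,3b_h^k(s_h^k,a_h^k)\}\;\Big|\;\text{past}\Big].$$
Let $N$ be the number of episodes in which it takes control. For each $h$ there are at most $N$ recorded steps. By Fact 2.1 and Cauchy–Schwarz, their terms sum to $O(\beta\sqrt{NL})$. Hence
$$\eta\,\mathbb EN\lesssim H\beta\sqrt{L\,\mathbb EN}+\eta K^{-4}.$$
It follows that $\mathbb EN\lesssim H^2\beta^2L/\eta^2\lesssim d^3H^2\eta^{-2}\log^2K$. ∎

## 6 Proof of Theorem 1.3: Learning with Adaptive Starting States

By Lemma 2.4, it suffices to bound the average regret of Algorithm 1 under its prior. Since $s_1^k$ is part of $\mathcal H_k$,
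$$\mathbb E\,V_1^*(s_1^k)\le\mathbb E\,V_1^{W^\circ}(s_1^k)+\varepsilon=\mathbb E\,V_1^{W_k}(s_1^k)+\varepsilon .$$

Let $h_0$ be the step at which Explore takes control, with $h_0=H+1$ if it does not. Rewards are nonnegative, so telescoping gives
$$V_1^{W_k}(s_1^k)-\sum_{h=1}^H\frac{r_h^k}H\le\sum_{h<h_0}\Big(V_h^{W_k}(s_h^k)-\frac{r_h^k}H-V_{h+1}^{W_k}(s_{h+1}^k)\Big)+2\cdot\mathbf 1\{h_0\le H\}.$$

Actions before $h_0$ are greedy for $W_k$. Hence the $h$-th summand equals $-\delta_k$ in the process for step $h$, unless $\|x_k\|_{\Lambda_k^{-1}}>1$. By Fact 2.1, that exception occurs $O(L)$ times for each $h$, and the summand is always at most $2$. Theorem 4.2, Proposition 3.3 and Lemma 4.1 now give
$$\frac{\mathrm{Reg}_K}H\lesssim H\Big((dH\log A)^{1/4}\sqrt{LK}+\sqrt{dK}\Big)+HL+d^3H^2\eta^{-2}\log^2K .$$
Substituting $L=d\log K$ and $\eta=1/(HL^4)$ proves the theorem. ∎

## 7 Lower Bounds for Adaptive Starting States

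*Proof of Theorem 1.4.* Let $J$ be the largest even integer with $J^2\le\min\{A,d-3\}$. It exceeds any required absolute constant. For a small constant $c>0$, put
$$m=\Big\lfloor\frac{d-3}{J^2}\Big\rfloor,\qquad n=\Big\lfloor\frac{2K}{mJ}\Big\rfloor,\qquad\Delta^2=\frac{cJ^2}{n\log J}.$$
Since $K\ge d^2$, we have $n\ge mJ^3$ and $\Delta^2\le c/(mJ)$.

**The MDP.** Draw $\vartheta\in\{\pm1\}^{mJ^2}$ uniformly. Divide it into $m$ groups, each consisting of $J$ blocks $\vartheta_b\in\{\pm1\}^J$. There are two absorbing states, $+$ and $-$. State $+$ pays $1$ at each step, and all other states pay $0$.

The remaining states are *menus*. A menu assigns to each action either nothing, or a block $b$ and a pattern $x\in\{\pm1\}^J$. The action leads to $+$ with probability $\frac12+v$ and to $-$ otherwise. Here $v=\frac\Delta J\langle x,\vartheta_b\rangle$, and $v=0$ for unassigned actions.

To see that this MDP is linear, let $x^{(b)}$ place $x$ in the coordinates of block $b$, and let it be zero for unassigned actions. Menu actions have features $\frac1{\sqrt2}(1,x^{(b)}/\sqrt J,0,0)$. The absorbing states have the last two unit vectors as features. Take
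$$\mu_h(+)=\Big(\tfrac1{\sqrt2},\ \tfrac{\sqrt2\Delta}{\sqrt J}\vartheta,\ 1,\ 0\Big),\qquad\mu_h(-)=\Big(\tfrac1{\sqrt2},\ -\tfrac{\sqrt2\Delta}{\sqrt J}\vartheta,\ 0,\ 1\Big),$$
with $\mu_h=0$ on menus, and pad with zeros to dimension $d$. Both vectors have squared norm at most $2$, so Definition 1.1 holds.

**The Adversary.** The groups are used in turn. Each gets $J/2$ phases of $n$ episodes, with one menu per phase. Leftover episodes start at state $-$.

All blocks of a group are initially *active*. A menu lists patterns $x_{b,1},\dots,x_{b,J}$ for each active block $b$. At the start of a phase, let $\nu_b$ be the uniform distribution on $\{\pm1\}^J$, reweighted by the likelihood of the outcomes of all earlier actions on block $b$. The adversary proceeds as follows.

1. It picks an active block $b^*$ and an index $j^*\in[J]$ uniformly.
2. It takes the coupling of $\nu_{b^*}$ and $\mathsf U$ from Fact 2.3. It draws $x_{b^*,j^*}$ as the second component, conditioned on the first being $\vartheta_{b^*}$.
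3. It draws all other patterns, called *decoys*, independently and uniformly.
4. At the end of the phase it makes $b^*$ inactive.

This rule does not depend on the learner's algorithm, so we may assume the learner is deterministic.

Fix a phase. Let $\mathcal F$ consist of the earlier transcript and the earlier pairs $(b^*,j^*)$. As a function of $\vartheta$, the probability of $\mathcal F$ factors over blocks. The factors that come from planted patterns involve only inactive blocks. So given $\mathcal F$, the active blocks are independent with laws $\nu_b$.

Given $\vartheta$ and $\mathcal F$, each decoy value is sub-Gaussian with variance proxy $\Delta^2/J$, and there are at most $J^2$ decoys. Thus, for an absolute constant $C\ge1$,
$$\mathbb E\big[\max_{\text{decoys}}v^2\;\big|\;\vartheta,\mathcal F\big]\le\sigma^2:=\frac{C\Delta^2\log J}J=\frac{CcJ}n .\tag{7}$$
We also use that for $|v|\le\frac14$, the KL divergence between $\mathrm{Ber}(\frac12+v)$ and $\mathrm{Ber}(\frac12)$ is at most $4v^2$ in either direction.

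**The planted action is usually good.** Condition on the sequence of planted positions, which is independent of $\vartheta$. For a block $b$ that is still active, $\mathbb E\,\mathrm{KL}(\nu_b\|\mathsf U)$ is the mutual information between $\vartheta_b$ and the earlier transcript. Only outcomes of actions on $b$ change its posterior. All such actions were decoys, and each contributes at most $4\,\mathbb Ev^2$ to the chain rule. The group has at most $nJ/2$ episodes, so (7) gives
$$\mathbb E\sum_{b\text{ active}}\mathrm{KL}(\nu_b\|\mathsf U)\le2nJ\sigma^2=2CcJ^2 .$$

Given $\mathcal F$, the block $b^*$ is uniform among at least $J/2$ active blocks. Hence $\mathbb E\,\mathrm{KL}(\nu_{b^*}\|\mathsf U)\le4CcJ$. By Fact 2.3, the planted pattern disagrees with $\vartheta_{b^*}$ on an expected fraction $O(\sqrt c)$ of its coordinates. By Markov's inequality, its value is at least $\Delta/2$ with probability $1-O(\sqrt c)$. By (7), every other action has value at most $\Delta/4$ with probability $1-O(\log J/J)$.

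**The planted action is usually missed.** Condition on $\mathcal F$ and put $n_0=\lceil32n/J\rceil$, which is at most $n/2$. For an active block $b$, let $E_b$ be the event that the learner uses $b$ more than $n_0$ times in this phase. Stop the phase transcript just before the $(n_0+1)$-st such use. The stopped transcript determines $E_b$. Consider three laws for it:

- $P_{b,j}$, in which the pattern $(b,j)$ is planted;
- $P_0$, in which all patterns are decoys;
- $Q_b$, which is $P_0$ with the outcomes on block $b$ replaced by fair coins.

Under all three laws, the patterns are uniform and independent of the other active blocks. For $P_{b,j}$, this is exactly what the coupling ensures.

Condition on the menu and on those other blocks. Apply convexity of KL over $\vartheta_b$, then the chain rule, and average using (7). If $N_{b,j}$ counts the uses of $(b,j)$ in the stopped transcript, we obtain
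$$\mathrm{KL}(Q_b\|P_{b,j})\le4\Delta^2\,\mathbb E_{Q_b}N_{b,j}+4n_0\sigma^2,\qquad\mathrm{KL}(Q_b\|P_0)\le4n_0\sigma^2 .$$
We have $\sum_jN_{b,j}\le n_0$, $\Delta^2/J\le\sigma^2$ and $n_0\sigma^2=O(c)$. Pinsker's inequality therefore gives
$$\frac1J\sum_jP_{b,j}(E_b)\le P_0(E_b)+O(\sqrt c).$$
At most $n/n_0\le J/32$ of the events $E_b$ can occur in one run of the all-decoy phase. Averaging over the active blocks gives $\Pr[E_{b^*}]\le\frac1{16}+O(\sqrt c)$.

**Conclusion.** Take $c$ small and $J$ large. With probability at least $1/2$, the planted action has an advantage of at least $\Delta/4$ over all others and is played at most $n/2$ times. Each phase thus contributes expected regret at least $(H-1)n\Delta/16$. There are $mJ/2$ phases, so the regret is
$$\Omega(HmJn\Delta)=\Omega\Big(H\sqrt{KmJ^3/\log J}\Big)=\Omega\Big(H\min\{A,d\}^{1/4}\sqrt{dK/\log d}\Big).$$
This is an average over $\vartheta$, so some environment attains it. ∎

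## References

- [AJZ23] A. Agarwal, Y. Jin, T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT 2023.
- [APS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.
- [Aue02] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- [AW01] K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning, 2001.
- [Ban26] Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. Preprint, 2026. Cited from memory; bibliographic details unverified.
- [BDKP15] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT 2015.
- [BT08] B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. Annals of Applied Probability, 2008.
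- [CLRS11] W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS 2011.
- [DV18] S. Dong, B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. NeurIPS 2018.
- [HLYY25] M. Hopkins, S. Liu, C. Ye, Y. Yoshida. From generative to episodic: Sample-efficient replicable reinforcement learning. arXiv, 2025.
- [HS26] H. Hu, D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
- [HZZG23] J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML 2023.
- [JYWJ20] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT 2020.
- [KS02] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.
- [KVTB25] A. Kayal, S. Vakili, L. Toni, A. Bernacchia. Near-optimal sample complexity in reward-free kernel-based reinforcement learning. AISTATS 2025.
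- [Lat23] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT 2023.
- [Mar86] K. Marton. A simple proof of the blowing-up lemma. IEEE Transactions on Information Theory, 1986.
- [ORV13] I. Osband, D. Russo, B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NeurIPS 2013.
- [RV16] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
- [RZ16] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.
- [Vak24] S. Vakili. Open problem: Order optimal regret bounds for kernel-based reinforcement learning. COLT 2024.
- [WDYS20] R. Wang, S. Du, L. Yang, R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. NeurIPS 2020.
- [ZGS21] D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT 2021.
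- [ZLKB20] A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML 2020.
- [ZZJ20] Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS 2020.
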